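# Dissipation-informed Pruning: Optimal Compression Bounds for Neural Networks of Any Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compression bounds for pruned networks, such as the SiPP bound of Baykal et al., contain one error term per layer. We show that these errors need not add up. Consider a network with $L$ layers of width $n$ and stable rank $r$, and allow error $\varepsilon$ times the product of the spectral norms and the input norm. We prove that $O(nr/\varepsilon^2)$ weights per matrix suffice for all inputs at once, at any depth, with convolutional or recurrent parameter sharing. This count is optimal for a single matrix. For mean-square error and at most $r$ outputs, $\tilde O(Lr^2/\varepsilon^2)$ weights in total suffice, however wide the network is. For weights of logarithmic precision, this is optimal in $L$, $r$ and $\varepsilon$ jointly, up to logarithmic factors.

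## 1 Introduction

A pruning guarantee has to control both the error made in each layer and its effect on the output. In a deep network the second part dominates. It is especially costly in a recurrent network, where one pruned matrix is applied at every time step.

The main theorem of Baykal, Liebenwein, Gilitschenski, Feldman and Rus [1] bounds the relative output error of their algorithm SiPP, with probability $1-\delta$, by

$$C\sum_{\ell=1}^L\kappa^\ell\Delta^\ell\max_i\big(S_i^\ell-S_i^\ell(N_i^\ell)\big).\tag{1}$$

Here $\kappa^\ell$ contains the product of the Frobenius norms of all later layers, and $\Delta^\ell$ measures cancellation between signs. The last factor is the total sensitivity of the discarded weights. The theorem also requires a regularity assumption on the data.

Other analyses use spectral norms, but still split the permitted error among the layers. An operator-norm guarantee alone cannot avoid this: shrinking every matrix of a ReLU network by $1-\eta$ shrinks its output by $(1-\eta)^L$.

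We introduce *dissipation-informed pruning* (DIP), which avoids the split. A layer of spectral norm one removes some squared norm from its input, and all layers together can remove no more than the input had. DIP is exact on the directions that a layer nearly preserves, and charges its error to the squared norm removed.

Our contributions are:

1. A compression bound that holds for every input, with no assumption on the data, no sign complexity and no depth factor. It keeps the architecture and all parameter sharing (Theorem 4).
2. A width-independent bound whose total size is linear in the depth (Theorem 6).
3. Lower bounds for both guarantees (Proposition 7 and Theorem 8).

The table compares the total number of weights with the best earlier bounds we know in these parameters.

| Guarantee | Earlier | This paper |
|---|---|---|
| All inputs | $\tilde O(L^3nr/\varepsilon^2)$, from [4, 9] | $O(Lnr/\varepsilon^2)$ |
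| All inputs, one matrix applied $L$ times | $\tilde O(L^2nr/\varepsilon^2)$, from [4, 9] | $O(nr/\varepsilon^2)$ |
| Mean square, scaled by Frobenius norms, one output | $O(L^5/\varepsilon^4)$ [5] | $\tilde O(L/\varepsilon^2)$ |

## 2 Related Work

**Provable compression.** SiPP extends the coreset approach of [2] to shared parameters. Arora et al. [3] use low-rank compression to recover the spectral-norm generalization bound of [4]. Both pay a factor $L^2$ per layer. Chen [5] approximates Frobenius-bounded ReLU networks at width $O(L^2/\varepsilon^2)$, and Barron and Klusowski [6] sample paths under $\ell_1$-type constraints. Wang, Wang and Ziyin [7] obtain uniform guarantees for analytic activations, at a width exponential in the input dimension. Layerwise sampling of neurons is used in [8] to bound sample complexity.

**Matrix sparsification.** Entrywise sampling approximates a matrix in operator norm [9], with finer bounds for numerically sparse matrices [10]. The closest earlier idea to ours is the *singular value approximation* of Ahmadinejad et al. [11]. It is preserved under matrix products, and they construct it for Eulerian graphs. Our Lemma 2 builds an approximation of this kind for an arbitrary signed matrix, in a form that passes through nonlinearities.

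Lemma 1 is not new in substance. It is the theorem of Batson, Spielman and Srivastava [12] with linear constraints, obtained by the partial coloring method of Reis and Rothvoss [13] and Lau, Wang and Zhou [14]. We include a short version of the latter's argument.

**Sampling techniques.** Lemma 3 combines column sampling [15] with sampled least squares [16], used as a control variate. Theorem 6 uses multilevel Monte Carlo [17]. Related constructions appear for interacting particles [18] and in description-length bounds for networks [19].

## 3 Background

**Network notation.** Layer $\ell\in[L]$ has a nonzero weight matrix $W^\ell\in\mathbb R^{c^\ell\times n^\ell}$. Its rows are the *parameter groups*, that is, neurons or filters. The patches entering the layer form the columns of a matrix $X^{\ell-1}$, with $X^0$ holding the patches of the input $x$. A fully connected layer has one patch. The network computes

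$$Z^\ell=W^\ell X^{\ell-1},\qquad X^\ell=\psi^\ell(Z^\ell),\qquad f_\theta(x)=X^L.$$

The map $\psi^\ell$ includes the activation, any pooling, and patch extraction. Layers are *tied* if they use the same matrix. We write $\|\cdot\|$ for the Euclidean norm of a vector or array, $\|\cdot\|_{op}$ for the operator norm, and $\|\cdot\|_0$ for the number of nonzero entries. The constants $C$ and those in $O(\cdot)$ are absolute.

**Assumption 1.** Every $\psi^\ell$ is 1-Lipschitz.

Other Lipschitz constants can be moved into the weights. For example, patch extraction contributes $\sqrt\omega$ when each entry is copied at most $\omega$ times.

Fix $\sigma_\ell>0$ and $r_\ell\ge1$, equal across tied layers, such that

$$\|W^\ell\|_{op}\le\sigma_\ell,\qquad\|W^\ell\|_F^2\le r_\ell\sigma_\ell^2.$$

The default choice is the spectral norm and the stable rank. One may also take $\sigma_\ell=\|W^\ell\|_F$ and $r_\ell=1$.

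**Dissipation.** The *dissipation* of layer $\ell$ is the positive semidefinite quadratic form

$$\mathcal E_\ell(X)=\sigma_\ell^2\|X\|^2-\|W^\ell X\|^2.$$

Define

$$\Lambda(x)^2=\sum_{\ell=1}^L\mathcal E_\ell(X^{\ell-1})\prod_{k>\ell}\sigma_k^2,\qquad\kappa(x)=\frac{\Lambda(x)}{\|f_\theta(x)\|}.$$

If $\psi^\ell(0)=0$ for $\ell<L$, then $\|X^\ell\|\le\|Z^\ell\|$ and the sum telescopes:

$$\Lambda(x)\le\|X^0\|\prod_{\ell=1}^L\sigma_\ell.\tag{2}$$

**Problem definition.** As in [1], we seek parameters $\hat\theta$ with few nonzero entries and small relative error $\|f_{\hat\theta}(x)-f_\theta(x)\|/\|f_\theta(x)\|$. We bound the absolute error by $\varepsilon\Lambda(x)$, which is relative error $\varepsilon\kappa(x)$.

## 4 Method

DIP has two variants, and neither uses data. We describe them for a matrix $W$ scaled so that $\sigma=1$, and write $\mathcal E(X)=\|X\|^2-\|WX\|^2$.

**Split$(W)$.** Let $P$ and $P'$ project onto the right and left singular vectors with singular value above $1/2$. Then

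$$\operatorname{rank}P\le4r,\qquad\|W(I-P)\|_{op}\le\tfrac12,\qquad\|(I-P)X\|^2\le\tfrac43\mathcal E(X).\tag{3}$$

**DipDet$(\theta,\varepsilon)$.** Treat each distinct matrix once. In each round, delete at least a quarter of its remaining entries and rescale the others, keeping $WP$ and $P'W$ exactly unchanged. Lemma 1 supplies these rounds.

**DipRand$(\theta,\varepsilon)$.** Set $K=\lceil\log_2\varepsilon^{-2}\rceil$ and $\gamma=1/(12(K+1))$.

1. For every layer $\ell$ and all $0\le j\le k\le K$, independently draw the matrix $\tilde W^{\ell,k,j}$ of Lemma 3 with $t=\gamma2^{j-k}$.
2. Put $X^{\ell,-1}=0$, and $X^{0,k}=X^0$ for $k\ge0$. Define a *level-$k$ copy* of each layer by
$$Z^{\ell,k}=\sum_{j=0}^k\tilde W^{\ell,k,j}\big(X^{\ell-1,j}-X^{\ell-1,j-1}\big),\qquad X^{\ell,k}=\psi^\ell(Z^{\ell,k}).\tag{4}$$
3. Output $X^{L,K}$, and delete every copy of a hidden group that the next layer does not read.

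Higher levels are more accurate and need more weights per group, but fewer of their groups are read.

## 5 Analysis

We state the guarantees for one layer, compose them into network bounds, and then turn to optimality. All proofs are in the supplementary material.

### Error guarantees for DipDet

**Lemma 1 (Constrained sparsification).** Let $v_1,\dots,v_N\in\mathbb R^d$ be nonzero and $\Sigma=\sum_iv_iv_i^\top$. Let $\mathcal H\subseteq\mathbb R^N$ be a subspace of codimension at most $q$, and let $\eta\in(0,1]$. There is $s\ge0$ with $s-\mathbf 1\in\mathcal H$ such that

$$\|s\|_0\le C(q+d/\eta^2),\qquad\Big\|\sum_i(s_i-1)v_iv_i^\top\Big\|_{op}\le\eta\|\Sigma\|_{op}.$$

**Lemma 2 (DipDet layer bound).** Let $W\in\mathbb R^{c\times n}$ satisfy $\|W\|_{op}\le1$ and $\|W\|_F^2\le r$, where $r\ge1$. For $\varepsilon\in(0,1)$ there is a matrix $\hat W$ with entries $s_{ij}W_{ij}$, $s_{ij}\ge0$, such that $\|\hat W\|_0\le C(c+n)r/\varepsilon^2$ and

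$$\|\hat W\hat X-WX\|^2\le\|\hat X-X\|^2+\varepsilon^2\mathcal E(X)\quad\text{for all }X,\hat X.\tag{5}$$

The incoming error has coefficient exactly one, so (5) can be iterated any number of times.

### Error guarantees for DipRand

**Lemma 3 (DipRand layer bound).** For $W$ as in Lemma 2 and $t\in(0,1]$, there is a random matrix $\tilde W$ with at most $Cr(1/t+\log 2r)$ nonzero columns such that

$$\mathbb E\tilde W=W,\qquad\mathbb E\|(\tilde W-W)X\|^2\le t\,\mathcal E(X)\quad\text{for all }X.$$

### Network compression bounds

**Theorem 4 (Compression bound for all inputs).** Under Assumption 1, for every $\varepsilon\in(0,1)$, DipDet gives parameters $\hat\theta$ with the same architecture and ties as $\theta$ such that

$$\|\hat\theta\|_0\le\frac{CR}{\varepsilon^2},\qquad\|f_{\hat\theta}(x)-f_\theta(x)\|\le\varepsilon\Lambda(x)\quad\text{for every }x.$$

Here $R=\sum_\ell(c^\ell+n^\ell)r_\ell$, with tied layers counted once. Equivalently, a budget $\mathcal B>CR$ gives relative error at most $\kappa(x)\sqrt{CR/\mathcal B}$.

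**Corollary 5 (Recurrent networks).** Let $h_0=0$ and $h_t=\phi(Wh_{t-1}+Ux_t)$, where $\phi$ is 1-Lipschitz and $\phi(0)=0$. Suppose $W$ and $U$ have dimensions at most $n$, operator norms at most one, and squared Frobenius norms at most $r$. They can be pruned to $O(nr/\varepsilon^2)$ weights so that, for every input sequence and every $t$,

$$\|\hat h_t-h_t\|\le\varepsilon\sum_{s\le t}\|x_s\|.$$

The second bound needs parameter groups to be interchangeable. This holds for entrywise activations with channelwise pooling.

**Assumption 2.** For $\ell<L$, the rows of $\psi^\ell(Z)$ split into $c^\ell$ blocks. The $i$th block is a function of the $i$th row of $Z$, and this function does not depend on $i$.

**Theorem 6 (Width-independent compression bound).** Let Assumptions 1 and 2 hold, and let $r=\max_\ell r_\ell$ and $\varepsilon\in(0,1)$. DipRand gives a network with the same depth and activations such that

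$$\|\hat\theta\|_0\le\frac{C\log^3(2r/\varepsilon)}{\varepsilon^2}\Big(c^Lr_L+\sum_{\ell<L}r_\ell r_{\ell+1}\Big)$$

and, for every $x$,

$$\mathbb E\|f_{\hat\theta}(x)-f_\theta(x)\|^2\le\varepsilon^2\Lambda(x)^2.$$

Its hidden layer $\ell$ uses at most $Cr_{\ell+1}\varepsilon^{-2}\log(2r/\varepsilon)$ groups.

If the original hidden layers have at least that many groups, $\hat\theta$ is a reparameterization of the original architecture. Narrower layers may have to be widened, and ties between layers are not kept. By Markov's inequality, under any input distribution the relative error is at most $\varepsilon\kappa(x)/\sqrt\delta$ with probability at least $1-\delta$.

### Lower bounds

**Proposition 7 (All inputs).** Let $\varepsilon\le1/2$ and $r\ge1$. Let $k$ be the largest power of two with $k\le r/(4\varepsilon^2)$, and let $n$ be a multiple of $k$. There is $W\in\mathbb R^{n\times n}$ with $\|W\|_{op}\le1$ and $\|W\|_F^2\le r$ such that $\|\hat W-W\|_{op}\le\varepsilon$ implies $\|\hat W\|_0\ge nr/(72\varepsilon^2)$.

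Thus Theorem 4 achieves at every depth the cost per matrix that is already necessary at depth one.

**Theorem 8 (Random inputs).** There is a constant $C$ for which the following holds. Let $L\ge2$, $r\ge1$, $\varepsilon\in(0,1)$ and $\Gamma=\log(Lr/\varepsilon)$ satisfy $r\ge C\Gamma$ and $\varepsilon\le\Gamma^{-5}/C$. There are a distribution $\mathcal D$ and a family of fully connected ReLU networks of depth $L$, with linear output, such that:

- the input and output dimensions are at most $r$, and the widths are $e^{O(\Gamma)}$;
- $\|W^\ell\|_{op}=1$ and $\|W^\ell\|_F^2\le r$ for every $\ell$;
- $\|x\|\le2\|f_\theta(x)\|$ on the support of $\mathcal D$.

If a set of functions $\mathcal F$ contains, for every network in the family, some $g$ with

$$\mathbb P_{x\sim\mathcal D}\big(\|g(x)-f_\theta(x)\|\le\varepsilon\|f_\theta(x)\|\big)\ge\tfrac34,$$

then $\log|\mathcal F|\ge Lr^2/(C\varepsilon^2\Gamma^{10})$.

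A ReLU network of this depth with $\mathcal B\le Lr^2/\varepsilon^2$ weights of $O(\Gamma)$ bits each is described by $O(\mathcal B\Gamma)$ bits. Such networks therefore need $\mathcal B=\tilde\Omega(Lr^2/\varepsilon^2)$, whatever their widths and however they are found. DipRand works at this precision (Section B.2), so Theorem 6 is tight up to logarithmic factors.

### Discussion of the bounds

Compared with (1), Theorem 4 has no failure probability, sample, sign complexity or accumulation over layers. For a fully connected network with $\psi^\ell(0)=0$ and the default $\sigma_\ell,r_\ell$, inequality (2) gives, at each point of SiPP's sample,

$$\kappa(x)\le\kappa^1\cdot\frac{\sigma_1\|x\|}{\|Z^1\|}\cdot\prod_{\ell\ge2}r_\ell^{-1/2}.$$

We pay one factor for the first layer and gain a factor $\sqrt{r_\ell}$ for each later one. A data-informed method can still do better on particular distributions, and Theorem 4 saves weights only when $r_\ell/\varepsilon^2$ is small compared with the width.

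Removing the regularity assumption matters. As stated in the arXiv version of [1], it implies that every sensitivity exceeds $1/C$ with high probability. For activations vanishing at zero, (1) then exceeds one as soon as any weight is discarded.

Like the randomized variant of SiPP, DipDet rescales the weights it keeps. This is necessary. For $W=\mathbf 1\mathbf 1^\top/n$ and $x=\mathbf 1$, keeping a fraction $p$ of the entries unchanged gives relative error at least $1-p$.

## 6 Conclusion

Charging pruning errors to dissipation makes the cost per layer independent of the depth, both for all inputs and in mean square. We leave open whether Theorem 6 has a variant with logarithmic dependence on $1/\delta$, and whether the depth factor in the lower bound persists for weights of unlimited precision.

## A Overview of Supplementary Material

Sections B.1 and B.2 analyze the two variants, and Section B.3 proves the lower bounds.

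We may assume that every $\sigma_\ell=1$. Indeed, put $p_\ell=\sigma_1\cdots\sigma_\ell$, and replace $W^\ell$ by $W^\ell/\sigma_\ell$ and $\psi^\ell(Z)$ by $\psi^\ell(p_\ell Z)/p_\ell$. This preserves the assumptions and ties, and divides both the output and $\Lambda$ by $p_L$.

Besides Hoeffding's inequality, we use three standard facts.

- **(F1)** If independent positive semidefinite $k\times k$ matrices have norm at most $b$ and their sum has mean $I$, then the sum is $\succeq I/2$ with probability at least $1-ke^{-1/(8b)}$ [20].
- **(F2)** An $m\times q$ matrix of independent uniform signs has operator norm at most $C(\sqrt m+\sqrt q+u)$ with probability at least $1-2e^{-u^2}$ [21].
- **(F3)** The inner product of a fixed unit vector and a uniform unit vector in $\mathbb R^d$ is at most $Cu/\sqrt d$ in absolute value with probability at least $1-2e^{-u^2}$ [21].

## B Analysis

### B.1 Error guarantees for DipDet

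**Proof of Lemma 1.** We first prove the statement needed for one round.

*Claim.* If $\mathcal H$ has codimension at most $N/8$, there is $y\in[-1,1]^N\cap\mathcal H$ with at least $N/2$ coordinates in $\{\pm1\}$ and

$$-\beta\Sigma\preceq\sum_iy_iv_iv_i^\top\preceq\beta\Sigma,\qquad\beta=47\sqrt{d/N}.$$

Restricting to the range of $\Sigma$ and changing coordinates, assume $\Sigma=I$. Put $D=2d$, $A_i=\operatorname{diag}(v_iv_i^\top,-v_iv_i^\top)$ and $A(y)=\sum_iy_iA_i$. Then $\sum_i|A_i|=I$, and the largest eigenvalue of $A(y)$ is $\|A(y)\|_{op}$.

With $\lambda=17\sqrt D\,N^{-3/2}$, minimize

$$\Phi(u,y)=u+\frac{64}N\operatorname{tr}\big(uI-A(y)\big)^{-1}-\lambda\|y\|^2$$

over $y\in[-1,1]^N\cap\mathcal H$ and $u>\|A(y)\|_{op}$. A minimizer exists because $\Phi\to\infty$ when $u\to\infty$ or $u-\|A(y)\|_{op}\to0$.

At the minimizer let $T=(uI-A(y))^{-1}$. Stationarity in $u$ gives $\operatorname{tr}T^2=N/64$, and hence $\operatorname{tr}T\le\sqrt{DN}/8$. By Markov's inequality, all but at most $N/4$ indices satisfy both

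$$\operatorname{tr}(T|A_i|)\le\sqrt{D/N},\qquad\operatorname{tr}(T^2|A_i|)\le1/8.$$

Call these indices good. The Hessian $H$ in $y$ of the trace term of $\Phi$ satisfies

$$z^\top Hz=\frac{128}N\operatorname{tr}\big(TA(z)TA(z)T\big)\ge0.$$

The matrix $T$ is block diagonal and each block of $A_i$ has rank one. For good $i$ this gives

$$H_{ii}\le\frac{128}N\operatorname{tr}(T|A_i|)\operatorname{tr}(T^2|A_i|)\le16\sqrt D\,N^{-3/2}.$$

Suppose more than $N/2$ coordinates have $|y_i|<1$. The good ones among them form a set $J$ with $|J|>N/4$, so $\mathcal H\cap\mathbb R^J$ has dimension greater than $|J|/2$. The trace of $H$ on this subspace is at most $\sum_{i\in J}H_{ii}$. It therefore contains a unit vector $z$ with

$$z^\top Hz\le32\sqrt D\,N^{-3/2}<2\lambda.$$

Both directions $\pm z$ are feasible, and $\Phi$ has negative second derivative along them. This contradicts minimality. Finally,

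$$\|A(y)\|_{op}<u\le\Phi\big(8\sqrt{D/N},0\big)+\lambda N=33\sqrt{D/N}\le\beta,$$

which proves the claim.

Now start from $s=\mathbf 1$. While $\|s\|_0>\max\{8q,C_1d/\eta^2\}$, apply the claim to the vectors $\sqrt{s_i}v_i$ with $s_i>0$, under the constraint $(s_iy_i)_i\in\mathcal H$. Change the sign of $y$ if needed so that at least a quarter of its coordinates equal $-1$. Replace $s_i$ by $s_i(1+y_i)$.

Successive values of $\beta$ grow by a factor of at least $\sqrt{4/3}$, and the last is at most $47\eta/\sqrt{C_1}$. For a large constant $C_1$ they sum to at most $\eta/2$. Multiplying the bounds from all rounds places $\sum_is_iv_iv_i^\top$ between $(1-\eta)\Sigma$ and $(1+\eta)\Sigma$. ∎

**Proof of Lemma 2.** Let $\rho_i$ be the norm of row $i$ of $W$. For each nonzero entry define

$$v_{ij}=\Big(r^{1/4}\frac{W_{ij}}{\rho_i}e_i,\ r^{-1/4}\rho_ie_j\Big)\in\mathbb R^c\oplus\mathbb R^n.$$

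The upper right block of $\sum s_{ij}v_{ij}v_{ij}^\top$ is $\hat W=(s_{ij}W_{ij})$. The two diagonal blocks of $\Sigma=\sum v_{ij}v_{ij}^\top$ are diagonal matrices with entries at most $\sqrt r$. Since $\Sigma\succeq0$, it follows that $\|\Sigma\|_{op}\le2\sqrt r$.

Write $E=\hat W-W$. The conditions $EP=0$ and $P'E=0$ are at most $4r(c+n)$ homogeneous linear constraints on $s-\mathbf 1$. Lemma 1 with $\eta=\varepsilon/(8\sqrt r)$ satisfies them with $\|E\|_{op}\le\varepsilon/4$ and the stated sparsity.

For $Y=\hat X-X$ we have

$$\hat W\hat X-WX=WPY+\big[(W+E)(I-P)Y+E(I-P)X\big].$$

The columns of the first term lie in the range of $P'$, and those of the bracket lie in its kernel. By (3), convexity of the square, and (3) again,

$$\begin{aligned}\|\hat W\hat X-WX\|^2&\le\|PY\|^2+\Big(\tfrac34\|(I-P)Y\|+\tfrac14\varepsilon\|(I-P)X\|\Big)^2\\&\le\|PY\|^2+\tfrac34\|(I-P)Y\|^2+\tfrac14\varepsilon^2\|(I-P)X\|^2\\&\le\|Y\|^2+\varepsilon^2\mathcal E(X).\qquad∎\end{aligned}$$

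**Proof of Theorem 4.** Apply Lemma 2 to each distinct matrix. By Assumption 1 and (5), the activations $\hat X^\ell$ of the pruned network satisfy

$$\|\hat X^\ell-X^\ell\|^2\le\|\hat X^{\ell-1}-X^{\ell-1}\|^2+\varepsilon^2\mathcal E_\ell(X^{\ell-1}).$$

Sum over $\ell$ and use $\hat X^0=X^0$. ∎

**Proof of Corollary 5.** Apply Lemma 2 to $W$ and $U$. Inequality (5) says that the pair $(\hat W\hat X-WX,\ \varepsilon WX)$ has norm at most that of $(\hat X-X,\ \varepsilon X)$.

Let $m_t=\|(\hat h_t-h_t,\ \varepsilon h_t)\|$. Since $\phi$ is 1-Lipschitz and fixes zero, $m_t$ is at most the norm of the corresponding pair of pre-activations. The triangle inequality then gives $m_t\le m_{t-1}+\varepsilon\|x_t\|$, and $m_0=0$. ∎

### B.2 Error guarantees for DipRand

**Proof of Lemma 3.** Define the probabilities

$$\pi_j=\frac12\Big(\frac{\|We_j\|^2}{\|W\|_F^2}+\frac1n\Big).$$

For independent $J_1,\dots,J_m\sim\pi$, put $\Pi_m=\frac1m\sum_ie_{J_i}e_{J_i}^\top/\pi_{J_i}$, so that $\mathbb E\Pi_m=I$. If a matrix $B$ satisfies $\|Be_j\|^2\le\beta\pi_j$ for all $j$, then

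$$\mathbb E\|B(\Pi_m-I)X\|^2\le\frac1m\sum_j\frac{\|Be_j\|^2\|e_j^\top X\|^2}{\pi_j}\le\frac\beta m\|X\|^2.\tag{6}$$

For $B=W$ we may take $\beta=2r$. Let the columns of $Q$ be an orthonormal basis of the range of $P$. Since $P\preceq4W^\top W$, we may take $\beta=8r$ for $B=Q^\top$.

Set $m'=\lceil64r\log8r\rceil$. By (F1) with $b=8r/m'$ and $k\le4r$, the event $Q^\top\Pi_{m'}Q\succeq I/2$ has probability at least $1/2$. Draw $\Pi'$ as $\Pi_{m'}$ conditioned on this event, and set

$$G=Q(Q^\top\Pi'Q)^{-1}Q^\top\Pi',$$

or $G=0$ if $P=0$. Then $GP=P$.

With $X^\perp=(I-P)X$, we have $(I-G)X=X^\perp-GX^\perp$, and the two terms are orthogonal. Since $Q^\top X^\perp=0$, we also have $\|GX^\perp\|\le2\|Q^\top(\Pi'-I)X^\perp\|$. The conditioning at most doubles the expectation in (6). Hence

$$\mathbb E\|(I-G)X\|^2\le\Big(1+\frac{64r}{m'}\Big)\|X^\perp\|^2\le2\|X^\perp\|^2\le3\mathcal E(X).$$

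Draw $\Pi=\Pi_m$ independently with $m=\lceil6r/t\rceil$, and define

$$\tilde W=W\big(G+\Pi(I-G)\big).$$

Only the at most $m+m'$ sampled columns can be nonzero. Moreover, $\tilde W-W=W(\Pi-I)(I-G)$. This has mean zero given $G$, and (6) yields

$$\mathbb E\|(\tilde W-W)X\|^2\le\frac{2r}m\cdot3\mathcal E(X)\le t\,\mathcal E(X).\qquad∎$$

**Proof of Theorem 6.**

*Size.* Equation (4) is linear in the outputs of the copies of layer $\ell-1$. By Assumption 2, the retained copies of the groups therefore form a network of the same type and depth.

By Lemma 3, $\tilde W^{\ell,k,j}$ has at most $M_\ell2^{k-j}$ nonzero columns, where $M_\ell=Cr_\ell\log(2r/\varepsilon)$. A level-$k$ group of layer $\ell$ thus has at most $4M_\ell2^k$ weights.

For $\ell<L$, level-$j$ groups are read only through the matrices $\tilde W^{\ell+1,k,j}$ and $\tilde W^{\ell+1,k,j+1}$. Summing over $k$, at most $3M_{\ell+1}2^{K-j}$ of them remain. So layer $\ell$ has at most $6M_{\ell+1}2^K$ groups and $12(K+1)M_\ell M_{\ell+1}2^K$ weights. The last layer uses only level $K$ and has at most $4c^LM_L2^K$ weights. Since $2^K\le2/\varepsilon^2$, the size bounds follow.

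*Error.* Fix $x$. For $-1\le k\le K$ put

$$Y^{\ell,k}=X^{\ell,k}-X^\ell,\qquad V_k=\sum_{\ell=1}^L\mathbb E\,\mathcal E_\ell(Y^{\ell-1,k}).$$

These numbers are finite because the probability space is finite. Also $V_{-1}=\Lambda(x)^2$.

Let $k\ge0$. Given the earlier layers, the summands in (4) are independent and their means add up to $W^\ell X^{\ell-1,k}$. Assumption 1 and Lemma 3 give

$$\mathbb E\|Y^{\ell,k}\|^2\le\mathbb E\|W^\ell Y^{\ell-1,k}\|^2+\gamma\sum_{j=0}^k2^{j-k}\,\mathbb E\,\mathcal E_\ell\big(Y^{\ell-1,j}-Y^{\ell-1,j-1}\big).$$

Substitute $\|W^\ell Y\|^2=\|Y\|^2-\mathcal E_\ell(Y)$, and use $\mathcal E_\ell(Y-Y')\le2\mathcal E_\ell(Y)+2\mathcal E_\ell(Y')$. Sum over $\ell$, noting that $Y^{0,k}=0$. With $v=\max_{0\le j\le K}2^jV_j$, we obtain

$$\begin{aligned}2^k\big(\mathbb E\|Y^{L,k}\|^2+V_k\big)&\le2\gamma\sum_{j=0}^k2^j(V_j+V_{j-1})\\&\le2\gamma\big(\Lambda(x)^2+3(K+1)v\big)=2\gamma\Lambda(x)^2+v/2.\end{aligned}$$

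Maximizing over $k$ gives $v\le4\gamma\Lambda(x)^2$. Taking $k=K$ then gives

$$\mathbb E\|Y^{L,K}\|^2\le4\gamma2^{-K}\Lambda(x)^2\le\varepsilon^2\Lambda(x)^2.\qquad∎$$

**Finite precision.** Choose $\sigma_\ell=(1+1/L)\|W^\ell\|_{op}$, which enlarges the right side of (2) by at most a factor $e$. After normalization, $\mathcal E_\ell(X)\ge\|X\|^2/(L+1)$.

Apply Lemma 3 with $t/2$, and round each entry independently and without bias to an adjacent multiple of $h$. Zeros are preserved, and the variance grows by at most $c^\ell h^2\|X\|^2$. The conclusion of Lemma 3 therefore survives for every $t$ used, provided $h^2\le\gamma2^{-K}/(2c^\ell(L+1))$.

Since $\pi_j\ge1/(2n^\ell)$, the entries are $O((n^\ell)^2)$. Each normalized weight thus needs $O(\log(2Lc^\ell n^\ell/\varepsilon))$ bits.

### B.3 Lower bounds

**Proof of Proposition 7.** Let $H$ be a $k\times k$ Hadamard matrix and $J$ the all-ones matrix of order $n/k$. The matrix $U=(\sqrt k/n)\,H\otimes J$ has $k$ singular values equal to one, and the rest are zero. Take $W=2\varepsilon U$.

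If $\|\hat W-W\|_{op}\le\varepsilon$, then $\langle\hat W,U\rangle\ge\varepsilon k$ and $\|\hat W\|_F\le3\varepsilon\sqrt n$. By Cauchy–Schwarz,

$$\varepsilon k\le\frac{\sqrt k}n\sqrt{\|\hat W\|_0}\cdot3\varepsilon\sqrt n.$$

Hence $\|\hat W\|_0\ge kn/9\ge nr/(72\varepsilon^2)$. ∎

**Proof of Theorem 8.** Each hidden layer will write prescribed signs into the outputs of its own set of inputs and leave all other inputs unchanged.

*Step 1: parameters and inputs.* Let $c_0$ be a small absolute constant, and take the constant $C$ of the theorem large in terms of $c_0$. Put $\mu=c_0\Gamma^{-2}$ and $\rho=c_0\Gamma^{-1/2}$. Let $N=2^b$ be the largest power of two with

$$\varepsilon_0:=\mu^2\rho/\sqrt N\ge8\varepsilon.$$

Then $2\le b\le3\Gamma$ and $N=\Omega(\varepsilon^{-2}\Gamma^{-9})$.

By (F3), there are unit vectors $u_1,\dots,u_{L-1}\in\mathbb R^a$, with $a=O(\log L)$, whose pairwise inner products are at most $1/2$. Set $q=\lfloor r/2\rfloor$ and $p=\lfloor(q-1)/(1+a+b)\rfloor=\Omega(r/\Gamma)$. We work in

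$$\mathbb R^d=\mathbb R\oplus(\mathbb R^{1+a+b})^p\oplus\mathbb R^q,\qquad d\le r.$$

Write $[t;z;y]_i$ for the vector with first coordinate $t$, $i$th middle block $z$, last block $y$, and zeros elsewhere. Let $e_0$ be the first coordinate vector. The distribution $\mathcal D$ is uniform on the points

$$x_{\ell,i,v}=\big[1;\ \rho(1,u_\ell,v/\sqrt b);\ 0\big]_i,\qquad\ell\in[L-1],\ i\in[p],\ v\in\{0,1\}^b.$$

*Step 2: targets.* Assign a vector $s_{\ell,i,v}\in\{\pm q^{-1/2}\}^q$ to each input. Define its Walsh transform by

$$\hat s_{\ell,i,w}=N^{-1/2}\sum_v(-1)^{\langle w,v\rangle}s_{\ell,i,v},\qquad w\in\{0,1\}^b.$$

At least half of all assignments have the following two properties, and we call them admissible.

- **(a)** For each $\ell$, the $pN\times q$ matrix with rows $\hat s_{\ell,i,w}$ has operator norm $O(\sqrt N)$.
- **(b)** For $\ell'\ne\ell$, all inner products satisfy $|\langle\hat s_{\ell',i',w},s_{\ell,i,v}\rangle|=O(\sqrt{\Gamma/q})$.

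Property (a) follows from (F2), since the transform is orthogonal and $p,\Gamma\le q$. Property (b) follows from Hoeffding's inequality: given $s_{\ell,i,v}$, the inner product is a Rademacher sum of variance $1/q$. Both union bounds range over $e^{O(\Gamma)}$ events. Fix an admissible assignment.

*Step 3: writing the targets.* Write $z_+=\max(z,0)$. There are coefficients $|\alpha_j|\le4$ with

$$\sum_{j=0}^b\alpha_j(m-j+1)_+=(-1)^m\qquad(m=0,\dots,b),$$

namely the backward second differences of the sequence $(-1)^m$, extended by zero to negative $m$. Define

$$g_{\ell,i,w,j}=\frac\mu{\sqrt N}\Big[-\frac\rho{\sqrt q};\ \Big(1-j-4b+\frac1{\sqrt q},\ 4bu_\ell,\ \sqrt b\,w\Big);\ -\alpha_j\hat s_{\ell,i,w}\Big]_i.$$

The middle block inside the brackets has norm at most $7b$. Let $G_\ell$ have these vectors as rows, over all $i,w,j$, and put

$$F_\ell(z)=z-G_\ell^\top(G_\ell z)_+.$$

For $x=x_{\ell,i,v}$, direct calculation gives

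$$\frac{\sqrt N}{\mu\rho}\langle g_{\ell',i',w,j},x\rangle\ \begin{cases}=\langle w,v\rangle-j+1,&i'=i,\ \ell'=\ell,\\\le1-b\le-1,&i'=i,\ \ell'\ne\ell,\\=-q^{-1/2},&i'\ne i.\end{cases}\tag{7}$$

Thus $F_{\ell'}$ fixes $x$ for $\ell'\ne\ell$. The last block of $x'=F_\ell(x)$ is

$$\frac{\mu^2\rho}N\sum_w(-1)^{\langle w,v\rangle}\hat s_{\ell,i,w}=\varepsilon_0s_{\ell,i,v}.$$

In passing from $x$ to $x'$, the first coordinate increases by $O(\mu^2\rho^2b^2)$ and the $i$th middle block moves by $O(\mu^2\rho b^3)$. The other middle blocks stay zero.

Now let $\ell'\ne\ell$ and replace $x$ by $x'$ in (7). The change in the first coordinate can only lower the left side. By (b), the other changes raise it by at most

$$\mathbf 1_{i'=i}\,O(\mu^2b^4)+O\big(\mu^2\sqrt{\Gamma/q}\big).$$

For small $c_0$ it stays negative, so $F_{\ell'}$ also fixes $x'$. Consequently $F_{L-1}\circ\dots\circ F_1(x)=x'$. Let $\mathcal Z$ be the set of all the points $x$ and $x'$. Each lies within $3\rho$ of $e_0$.

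*Step 4: realization with spectral norm one.* Bound the three groups of columns of $G_\ell$ separately. The first column has norm $O(\mu\sqrt b)$ because $p\le q$. The middle columns form a block diagonal matrix of norm $O(\mu b^{3/2})$. The last columns have norm $O(\mu\sqrt b)$ by (a). Hence $\|G_\ell\|_{op}\le1/2$ for small $c_0$.

Put $B=(I-G_\ell^\top G_\ell)^{1/2}$ and $e=Be_0/\|Be_0\|$. For $z\in\mathcal Z$ we can write $Bz=\tau e+\zeta$ with $\tau\ge1/2$, $\zeta\perp e$ and $\|\zeta\|\le3\rho$.

Choose a uniformly random orthogonal matrix $U$ subject to $Ue=\mathbf 1/\sqrt d$. By (F3) in $\mathbf 1^\perp$ and a union bound, some choice makes every coordinate of every $U\zeta$ of size $O(\rho\sqrt{\Gamma/d})$. This is below $1/(2\sqrt d)$ for small $c_0$, so $UBz\ge0$ for all $z\in\mathcal Z$.

The matrix

$$Q_\ell=\begin{pmatrix}-G_\ell\\UB\end{pmatrix}$$

satisfies $Q_\ell^\top Q_\ell=I$. For $z\in\mathcal Z$,

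$$Q_\ell^\top(Q_\ell z)_+=z+Q_\ell^\top(-Q_\ell z)_+=F_\ell(z).$$

Take $W^1=Q_1$, $W^\ell=Q_\ell Q_{\ell-1}^\top$ for $1<\ell<L$, and $W^L=Q_{L-1}^\top$. Each has operator norm one and squared Frobenius norm $d\le r$. The hidden widths are $pN(b+1)+d$. The network maps $x$ to $x'$, so $\|x\|\le2\|f_\theta(x)\|$ and $\|f_\theta(x)\|\le2$.

*Step 5: counting.* An assignment consists of

$$M=(L-1)pNq=\Omega\big(Lr^2\varepsilon^{-2}\Gamma^{-10}\big)$$

signs. If $g$ has relative error at most $\varepsilon$ at an input, its absolute error there is at most $\varepsilon_0/4$. The signs of its last block then disagree with the target in at most $q/16$ places. If this holds on three quarters of the inputs, $g$ gets fewer than $M/3$ signs wrong in total.

By Hoeffding's inequality, a fixed $g$ does so for at most a fraction $e^{-M/18}$ of all assignments. At least half of the assignments are admissible, so $|\mathcal F|\ge e^{M/18}/2$. ∎
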